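# Exact consistency with independent spurious variants, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ambiguous object is observed through at most $b$ feature vectors, its *variants*. At most one of them, the regular variant, comes from the population of interest. Gallegos and Ritter proved that maximum likelihood selection estimates a normal population *nearly* consistently: the asymptotic error vanishes as the irregular variants become infinitely diffuse. We construct an estimator that is *exactly* consistent, with rate $n^{-1/2}$, at a fixed level of diffusion. This holds for independent objects without outliers if the irregular variants are independent of the regular ones and their concentration stays below an explicit threshold, which cannot be raised. Their laws are otherwise arbitrary and may change from object to object. Outliers and dependent variants add an error linear in their concentration. For dependent variants with conditional densities bounded by a small $\eta$, no estimator avoids a worst-case error of order $\eta$.

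Under independence, diffusion may be dropped altogether if a list of $b$ estimates is accepted. For a full or spherical normal model with $d^*$ parameters and a fraction $\tau$ of arbitrarily replaced objects, the minimax error of such a list is $\min\{1,(\sqrt{d^*/n}+\tau)^{1/b}\}$, up to factors depending only on $b$.

*AMS subject classification:* 62H12; 62F12; 62F35; 62C20

*Keywords:* Variants; Outliers; Consistency; Minimax rates; Unordered observations

## 1. Introduction

### 1.1. Variants and near consistency

A machine that cannot decide between several interpretations of an object may extract one feature vector for each. These vectors are the *variants* of the object [14]. The one belonging to the correct interpretation is *regular*, the others are *irregular*, and an object without a regular variant is an *outlier*. In the spurious model of Gallegos and Ritter [8], each irregular variant may have a law of its own. The aim is to estimate the common law $\mu$ of the regular variants.

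The maximum likelihood (m.l.) selector of [8] fits $\mu$ to the most homogeneous selection of variants. It is not consistent, and the asymptotic theorems of [8] limit the inconsistency for normal $\mu$. In Theorems 3.2 and 3.4 there, the spread of the irregular variants tends to infinity *before* the sample size does. Theorem 3.5 there reverses the limits for the spherical model with identically distributed objects and no outliers. It says that the asymptotic error tends to zero with a bound $\eta$ on the conditional density of the irregular variants. No rate in $n$ or $\eta$ is given, and it remains open whether another method could remove the error for fixed $\eta$.

### 1.2. A motivating example

Let $\mu(A)=1/2$ and let the irregular variants of an object be independent of its regular variant. Then the number of its variants in $A$ is odd with probability exactly $1/2$, whatever the irregular variants do. Conversely, if their expected number in a set $A$ is less than $1/2$, this parity is fair *only* if $\mu(A)=1/2$. Sets that halve $\mu$ can thus be recognized without bias and without selecting any variant. Our estimators use a weighted form of this parity.

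### 1.3. Consistent estimation in the presence of variants and outliers

Section 2 treats general sample spaces. Section 3 draws three conclusions for the full and spherical normal models.

- The main result, Theorem 3.2, is a finite-sample error bound with dimension-free constants. Suppose that the objects are independent, that there are no outliers, and that the irregular variants are independent of the regular ones and have densities at most $\eta$. Then the bound yields strong consistency and the rate $n^{-1/2}$ as soon as $(b-1)\eta v_p<p$. Here $p\in(1/2,1)$ is an input parameter and $v_p$ is the volume of the central ellipsoid of $\mu$-mass $p$.
- Without independence inside the objects, the best possible asymptotic error has order $\eta$ for fixed $d$ and $b\ge2$. Without outliers, the m.l. selector attains this order (Theorem 3.5).
- With independence but without any diffusion, $\mu$ can be estimated up to an unavoidable $b$-fold ambiguity. Theorem 3.7 gives the minimax rate.

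Section 4 contains two examples. Auxiliary estimates and proofs are in the appendices. Our results are statistical; we make no claim about running times.

Apart from [8], the closest work concerns unordered tuples, a subject treated already by Hinkley [9]. Lamy [13] and, for pairs, Dumitrescu and Harcourt [7] recover the component distribution functions as roots of polynomials in symmetric statistics. We borrow this idea. Those papers deal with identically distributed tuples of mutually independent real components. Here the irregular variants may depend on each other and need have no common law. The rate $n^{-1/4}$ appears for pairs with coinciding normal components in [4].

Methods for ungrouped data do not give our results. The consistency theory [2] of Rousseeuw's minimum covariance determinant [15] concerns one variant per object. Lists of estimates were introduced in [1], but the guarantees of list-decodable estimation [6,10], applied to the pooled variants, do not vanish as $n\to\infty$. Consistency under mean-shift contamination [5] assumes normal contaminants. Our first step generalizes Rousseeuw's minimum volume ellipsoid [15], the final fit is Yatracos' minimum distance method [17], and Lemma A.2 is a version of [12, Lemma 3].

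### 1.4. General notation and preliminaries

Object $i\in1..n$ has variants $x_{i,1},\dots,x_{i,b_i}$ in a sample space $E$, listed in unknown order. The numbers $b_i\le b$ are fixed. Our procedures ignore the order; in the lower bounds it is uniformly random. There are $r_0$ regular objects, and $r\in1..r_0$ is an input parameter. We put $\beta=r/r_0$.

We write $\mu f=\int f\,d\mu$ and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. The letter $C$ denotes absolute constants, and $K$ denotes constants whose dependence is stated. Both may change from line to line. Given $\alpha\in(0,1/2]$ and a bound $D\ge1$ on a Vapnik–Chervonenkis (VC) dimension, let

$$\rho(k)=\sqrt{\frac{D\ln(2b)+\ln(1/\alpha)}{k}}.$$

Exceptional events are measured in outer probability if necessary. Outside them, our bounds hold for all choices that the procedures permit.

## 2. Cancelling spurious variants

(a) *Blind and wild variants.* The regular variants are independent with law $\mu$. In the analysis, we may declare some irregular variants of regular objects *blind*, provided that the array $Y$ of all blind variants is independent of the array of all regular variants. Deterministic variants qualify. The remaining irregular variants and all variants of outliers are *wild*. Nothing is assumed about wild variants; they may be chosen after the other data have been seen. The estimators do not know this classification. We require

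(R) either $r=r_0$, or no variant is declared blind.

(b) *Windows.* Let $\mathcal A$ be a class of sets, the *windows*, with sizes $|A|\in(0,\infty)$. Let $\mathcal B\ni E$ be a class of test sets such that $\{A\cap B\mid A\in\mathcal A,B\in\mathcal B\}$ has VC dimension at most $D$. Fix $v>0$, call a window *small* if $|A|\le v$, and define

$$\lambda=\frac1r\max_{A\text{ small}}\#\{\text{blind variants in }A\},$$

$$\varepsilon=\frac1r\max_{A\text{ small}}\#\{\text{objects with a wild variant in }A\}.$$

For $p\in(1/2,1)$ and a margin $\gamma\in(0,2p-1]$, we use the condition

(W) some window $A_0$ satisfies $\mu(A_0)\ge(1+\gamma)p$ and $(1+1/r)|A_0|\le v$, and the sizes of the windows with $\mu(A)\ge\beta/4$ are bounded away from zero.

(c) *The product statistic.* For $u:E\to[0,2]$, put

$$T(u)=1-\frac1r\sum_{i=1}^n\Big(1-\prod_{h=1}^{b_i}\big(1-u(x_{i,h})\big)\Big).$$

For $r=n$ this is an empirical probability generating functional, and $u=2\cdot\mathbf 1_A$ gives the parity of Section 1.2. Let $T^\circ$ be the same statistic with the wild variants deleted; empty products equal 1. Let $G(u)$ be the mean, over the regular objects, of the product of $1-u(y)$ over their blind variants $y$. The blind variants enter only through this factor.

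**2.1 Lemma.** *Assume* (R).

(a) $\mathbb E[T^\circ(u)\mid Y]=(1-\mu u/\beta)\,G(u)$ *and* $|G(u)|\le1$.

(b) *If $u$ vanishes outside a small window, then $G(u)\ge1-\lambda\sup u$ and $|T(u)-T^\circ(u)|\le2\varepsilon$.*

A positive factor does not move zeros. This suggests the following method.

### 2.2. The window procedure

// Input: The data, $r$, and $p\in(1/2,1)$.

// Output: A window $\hat A$ and estimates $\hat\pi(B)$ of $\mu(B\mid\hat A)$, $B\in\mathcal B$.

(i) Call a window $A$ *admissible* if $T(\mathbf 1_A/p)\le0$. Choose an admissible $\hat A$ whose size is at most $1+1/r$ times the infimum of the admissible sizes. If there is none, report failure.

(ii) Choose $s\in(0,1/p]$ with $T(s\mathbf 1_{\hat A})=0$.

(iii) Put $u_{B,a,t}=s\mathbf 1_{\hat A}\big(1+t(\mathbf 1_B-a)\big)$. Let $\hat\pi(B)$ minimize $\max_{0\le t\le2p-1}|T(u_{B,a,t})|$ over $a\in[0,1]$.

Steps (ii) and (iii) are possible by continuity and $T(0)=1$, and $0\le u_{B,a,t}\le2$. The procedure does not use $v$, $\gamma$, $\lambda$, $\varepsilon$ or $\alpha$.

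**2.3 Theorem.** *Assume* (R) *and* (W), *and let $\Delta=2\varepsilon+C\rho(r_0)/\beta$ with a suitable absolute constant $C$. With probability at least $1-\alpha$, the following holds. If $\lambda\le(1-\gamma)p$ and $\Delta\le\gamma^2/2$, then the procedure does not fail, $\mu(\hat A)\ge\beta/4$, and*

$$\sup_{B\in\mathcal B}|\hat\pi(B)-\mu(B\mid\hat A)|\le28\,\Delta/\gamma^3 .$$

### 2.4. The list procedure

We now drop all conditions on concentration. Let $\mu$ belong to a model $\mathcal P$. In this subsection, $\mathcal B$ is a class of VC dimension at most $D$ that contains, for all $\nu,\nu'\in\mathcal P$, a set $B$ with $\nu(B)-\nu'(B)=\|\nu-\nu'\|$. We assume

(L) the data arise from $n$ regular objects, all of whose irregular variants are blind, by replacing at most $\tau n$ objects with arbitrary ones having at most $b$ variants.

Pad every object to $b$ variants with copies of a fixed point. Let $J=b(b+1)/2$, and let $\mathcal F$ consist of the functions $\sum_{j=1}^Jc_j\mathbf 1_{B_j}$ with $c_j\in[0,1/J]$ and $B_j\in\mathcal B$. Define

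$$P_f(t)=\frac1n\sum_{i=1}^n\prod_{h=1}^b\big(t-f(x_{i,h})\big),\qquad R(\nu)=\Big(\frac1n+\sup_{f\in\mathcal F}|P_f(\nu f)|\Big)^{1/b}.$$

Start with $\mathcal P_1=\mathcal P$ and repeat the following steps while $\mathcal P_j\ne\emptyset$.

(i) Add to the list some $\nu_j\in\mathcal P_j$ with $R(\nu_j)\le2\inf_{\mathcal P_j}R$.

(ii) Put $\mathcal P_{j+1}=\{\nu\in\mathcal P_j\mid\|\nu-\nu_j\|>24J^2R(\nu)\}$.

**2.5 Theorem.** *The list has at most $b$ members for every data set. Under* (L), *with probability at least $1-\alpha$,*

$$\min_j\|\nu_j-\mu\|\le Cb^4\big(\rho(n)+\tau\big)^{1/b}.$$

## 3. Special regular populations

### 3.1. The full and the spherical Gaussian model

Let $E=\mathbb R^d$ and $\mu=N_{m_1,V_1}$ with $V_1$ positive definite. We use the affine invariant loss

$$\ell(N_{m,V},\mu)=\min\Big\{1,\ \|V_1^{-1/2}(m-m_1)\|+\|V_1^{-1/2}VV_1^{-1/2}-\mathbf I_d\|_F\Big\},$$

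where $\|\cdot\|_F$ is the Frobenius norm.

The *full* model has $d^*=d(d+3)/2$ parameters. Its windows are the closed nondegenerate ellipsoids, and its test sets are the sets $\{Q>0\}$ for polynomials $Q$ of degree at most two. The *spherical* model has $d^*=d+1$ parameters. Its windows are the closed balls, and the quadratic part of $Q$ is a multiple of $\|x\|^2$. In both cases size means volume. Positivity sets of a $k$-dimensional function space have VC dimension at most $k$, so Sauer's lemma allows $D\le Cd^*$.

With $\omega_d$ the volume of the unit ball, the central ellipsoid of $\mu$-mass $q$ has volume

$$v_q=\omega_d\,(\chi^2_{d,q})^{d/2}\sqrt{\det V_1}.$$

Our estimator $\hat\mu$ is a member $\nu$ of the model that minimizes

$$\sup_{B\in\mathcal B}|\nu(B\mid\hat A)-\hat\pi(B)|$$

up to $1/r$. It is arbitrary if the window procedure fails.

**3.2 Theorem** (*Main theorem*). *Let $\mu$ belong to the full or the spherical model and assume* (R). *Let $0<\gamma\le2p-1$, $(1+\gamma)p<1$, and $v\ge(1+1/r)\,v_{(1+\gamma)p}$. With probability at least $1-\alpha$, the inequality $\lambda\le(1-\gamma)p$ implies*

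$$\ell(\hat\mu,\mu)\le\frac{C}{(\beta\gamma)^3}\left(\sqrt{\frac{d^*\ln(2b)+\ln(1/\alpha)}{r_0}}+\varepsilon\right).$$

The bound contains no additive term in $\lambda$: blind variants cause no asymptotic error. We next translate it into distributional assumptions.

**3.3 Corollary.** *Let the objects be independent, let $r\ge\beta_0n$ with $\beta_0>0$, and fix $v>v_p$. Suppose that every window of volume at most $v$ contains, in expectation, at most $\Lambda$ irregular variants of each regular object and at most $\Lambda_o$ variants of each outlier.*

(a) *Let $r=r_0$ and $\Lambda<p$. If, in each regular object, the vector of irregular variants is independent of the regular variant, then with probability at least $1-\alpha$,*

$$\ell(\hat\mu,\mu)\le K\Big(\sqrt{\frac{\ln(1/\alpha)}n}+\Lambda_o\frac{n-r_0}n\Big).$$

*In particular, $\hat\mu$ is strongly consistent if the fraction of outliers tends to zero.*

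(b) *For arbitrary dependence inside the objects and any $r$ with $\beta_0n\le r\le r_0$, the same bound holds with $\Lambda$ added inside the parentheses.*

*The constant $K$ depends only on $d$, $b$, $p$, $\beta_0$, $v/v_p$ and, in* (a), *on $p-\Lambda$.*

If all irregular variants and all variants of outliers have densities at most $\eta$, we may take $\Lambda=(b-1)\eta v$ and $\Lambda_o=b\eta v$. Then the condition $\Lambda<p$ holds for a suitable $v$ whenever

$$(b-1)\,\eta\,v_p<p. \tag{1}$$

Part (b) gives the error $O_P(n^{-1/2})+O(\eta)$. It allows outliers, a general covariance matrix and non-identical laws, and it does not require $r_0$ to be known.

*In the condition $\Lambda<p$, the number $p$ cannot be replaced with a larger one, whatever estimator is used.* Indeed, let each object have two independent variants with laws $N_{0,\mathbf I_d}$ and $N_{m,\mathbf I_d}$, $m\ne0$. Either may be the regular one, and the data have the same law in both cases. Among sets of given volume, a central ball has the largest normal mass. Hence $v=v_q$ permits $\Lambda=q$ for every $q\in(p,1)$.

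### 3.4. Dependent variants and the m.l. selector

With uniform priors on the positions and $r=n$, the m.l. selector picks one variant per object so as to minimize the determinant of the sample covariance matrix (full model) or its trace (spherical model). Let $\mu_n^\star$ be the normal law fitted to this selection.

We bound the conditional density of *each* irregular variant. For $b=2$ this is the density hypothesis of [8, Theorem 3.5]. For $b\ge3$, that theorem is stated with the joint density, which does not suffice. If one irregular variant has law $N_{0,\mathbf I_d/4}$ and another is independent and very diffuse, the joint density is small, yet some selection has variance near $1/4$.

**3.5 Theorem.** *Consider independent regular objects with $V_1=\mathbf I_d$ in which each irregular variant has a conditional density at most $\eta$ given the regular variant.*

(a) *In both normal models, $\limsup_n\ell(\mu^\star_n,\mu)\le Kb\eta$ almost surely, with $K$ depending only on $d$.*

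(b) *Let each object have one irregular variant, independent of the regular one and uniform on the ball about $m_1$ of volume $1/\eta\ge\omega_d$. Then $\liminf_n\ell(\mu_n^\star,\mu)\ge\eta/K$ almost surely, with $K$ depending only on $d$.*

(c) *Let $a=\min\{1/2,\,(2\pi)^{(d-1)/2}\eta/12\}$. There are two models satisfying the hypothesis, with two variants per object and regular populations $N_{-ae_1,\mathbf I_d}$ and $N_{ae_1,\mathbf I_d}$, under which the data have the same law. Hence, for every $n$, every estimator of the mean errs by at least $a$ with probability at least $1/2$ in one of them.*

So the independence assumption in Corollary 3.3(a) cannot be omitted. Under dependence, the m.l. selector has the optimal order of asymptotic error. Under independence, it can retain an error of this order, which $\hat\mu$ removes.

### 3.6. Independent variants without diffusion

Suppose that the objects consist of $b$ independent variants with unit covariance matrix, normal laws and distant means. Each of them could be the regular one. Hence no list shorter than $b$ can be consistent under (L). For lists of length $b$, Theorem 2.5 is sharp.

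**3.7 Theorem.** *Consider the full or the spherical model under* (L), *and put*

$$\delta^*=\min\big\{1,(\sqrt{d^*/n}+\tau)^{1/b}\big\}.$$

*There is a constant $K$ depending only on $b$ with the following properties.*

(a) *With probability at least $0.99$, the list of Section 2.4 contains a member with loss at most $K\delta^*$.*

(b) *For every procedure that returns at most $b$ members of the model, there is an instance of* (L) *in which, with probability at least $1/2$, all of them have loss at least $\delta^*/K$. The objects may be taken i.i.d. before replacement.*

The case $b=1$, $\tau=0$ is classical. It shows that the order $\sqrt{d^*/r_0}$ in Theorem 3.2 is optimal. We do not claim that the dependence of our constants on $b$, $\beta$ and $\gamma$ is optimal.

## 4. Two examples

### 4.1. Uniform irregular variants

Gallegos and Ritter illustrate inconsistency with objects distributed as $N_{0,1}\otimes\mathrm{UNI}_{[-c,c]}$, $c=10$. For $p=3/4$ we have $v_p\approx2.301$, so (1) holds for every $c\ge1.54$. For all these $c$, the estimator $\hat\mu$ is $\sqrt n$-consistent without knowing the irregular law. The m.l. selector is inconsistent for all of them by Theorem 3.5(b).

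### 4.2. The location model

In [8, Theorem 3.2], the objects are independent. The irregular variants of a regular object form the vector $\kappa_1U_i+\psi_i$, and an outlier is $\kappa_0U_i+\psi_i$, with Lebesgue continuous $U_i$.

Suppose that there are no outliers, that $U_i$ is independent of the regular variant, and that its $\mathbb R^d$-valued components have densities at most $M$. By (1), $\hat\mu$ is $\sqrt n$-consistent for every *fixed* $\kappa_1$ with $\kappa_1^d>(b-1)Mv_p/p$, uniformly in the shifts $\psi_i$.

Without these extra assumptions, $\hat\mu$ still obeys the iterated limit of [8, Theorem 3.2(b)]. Fix $n$ and take $d+1$ non-regular variants from distinct objects with the same scale $\kappa_j$. The signed volume of their simplex is a polynomial in $\kappa_j$ whose coefficient of degree $d$ is almost surely nonzero. Declare no variant blind. Since windows are convex, $\varepsilon\le2d/r$ for large $\kappa_0,\kappa_1$. The exceptional event in the proof of Theorem 3.2 then depends only on the regular variants. With $r=r_0\to\infty$, $v=2v_{(1+\gamma)p}$ and $\alpha=r_0^{-2}$, the Borel–Cantelli lemma gives

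$$\lim_n\limsup_{\kappa_0,\kappa_1\to\infty}\ell(\hat\mu,\mu)=0\quad\text{almost surely.}$$

## Appendix A. Two general estimates

**Lemma A.1.** *Let $\mathcal C$ have VC dimension at most $D$, let $J\ge1$, and let $X_1,\dots,X_k$ be independent tuples of at most $b$ points each. With probability at least $1-\alpha$,*

$$\Big|\frac1k\sum_{i=1}^k\Big(\prod_hf(X_{i,h})-\mathbb E\prod_hf(X_{i,h})\Big)\Big|\le CJ\rho(k)$$

*for all $f:E\to[-1,1]$ of the form $c_0+\sum_{j=1}^Jc_j\mathbf 1_{C_j}$ with $|c_j|\le2$ and $C_j\in\mathcal C$.*

**Proof.** Let $\bar P$ be the empirical distribution of all points. Since $|\prod f-\prod f'|\le\sum|f-f'|$, the Cauchy–Schwarz inequality gives

$$\frac1k\sum_i\Big(\prod_hf(X_{i,h})-\prod_hf'(X_{i,h})\Big)^2\le b^2\,\bar P(f-f')^2 .$$

For $0<\xi<1$, the class $\mathcal C$ is covered by $(C/\xi)^{CD}$ balls of radius $\xi$ in $L^2(\bar P)$ [16, Theorem 2.6.4]. Discretizing the coefficients as well, we cover the class of products by $(CbJ/\xi)^{CJD}$ balls of radius $\xi$ in the empirical $L^2$-norm of the tuples.

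Symmetrization and Dudley's entropy bound [16, Sections 2.2 and 2.3] need only independence. They bound the expected supremum by $C\sqrt{JD\ln(2bJ)/k}$. Changing one tuple changes the supremum by at most $2/k$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{2\ln(1/\alpha)/k}$ with probability at most $\alpha$. □

The next lemma and its proof follow [12, Lemma 3]. We need a form that assumes nothing about $\nu(A)$.

**Lemma A.2.** *If $\mu,\nu$ are nondegenerate normal laws and $\mu(A)\ge a>0$, then*

$$\ell(\nu,\mu)\le Ca^{-2}\,\|\nu(\cdot\mid A)-\mu(\cdot\mid A)\|.$$

**Proof.** We may assume $\mu=N_{0,\mathbf I_d}\neq\nu=N_{m,V}$. On $A$, the ratio of the conditional densities is $e^Q$ with

$$Q(x)=\tfrac12x^T(\mathbf I_d-V^{-1})x+x^TV^{-1}m+\text{const}.$$

The $\mu$-variance of $Q$ is $\sigma^2=\frac12\|\mathbf I_d-V^{-1}\|_F^2+\|V^{-1}m\|^2$. If $\sigma\le1/4$, the operator norm of $V$ is at most 2, so $\|m\|\le2\sigma$ and $\|V-\mathbf I_d\|_F\le3\sigma$. Hence $\ell(\nu,\mu)\le5\min\{1,\sigma\}$ in all cases.

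The Carbery–Wright inequality [3] states that $\mu(|Q|\le\xi\|Q\|_{L^2(\mu)})\le C_1\sqrt\xi$ for nonzero polynomials of degree at most two, with an absolute $C_1\ge1$. Take $\xi=(a/(2C_1))^2$. Then $|Q|>\xi\sigma$ with $\mu(\cdot\mid A)$-probability at least $1/2$. Since $|e^Q-1|\ge1-e^{-|Q|}$, the conditional laws have distance at least

$$\tfrac14(1-e^{-\xi\sigma})\ge\tfrac\xi8\min\{1,\sigma\}.\qquad\square$$

## Appendix B. Proofs

**Proof of Lemma 2.1.** Independence of $Y$ and the regular variants gives

$$\mathbb E[T^\circ(u)\mid Y]=1-\frac1\beta+\frac1\beta(1-\mu u)G(u).$$

By (R), either $\beta=1$ or $G\equiv1$. The formula in (a) follows in both cases, and $|G|\le1$ because all factors lie in $[-1,1]$.

For $z\le1$ and $u\ge0$ we have $z(1-u)\ge z-u$. By induction, $\prod(1-u_h)\ge1-\sum u_h$ for $u_h\in[0,2]$. Averaging gives the bound on $G$. Finally, each summand of $T$ lies in $[0,2]$, and deleting wild variants affects at most $\varepsilon r$ summands. □

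**Proof of Theorem 2.3.** Write $\mu'=\mu/\beta$. Conditionally on $Y$, apply Lemma A.1 with $J=2$ and $f=1-u$ to the regular objects stripped of their wild variants. By Lemma 2.1, with probability at least $1-\alpha$,

$$|T(u)-(1-\mu'u)G(u)|\le\Delta \tag{2}$$

for all $[0,2]$-valued $u=c_1\mathbf 1_A+c_2\mathbf 1_{A\cap B}$ with $c_1,c_2\in[0,2]$, $A$ small and $B\in\mathcal B$. Assume (2), $\lambda\le(1-\gamma)p$ and $\Delta\le\gamma^2/2$.

*The window.* For small $A$ and $0\le c\le1/p$, Lemma 2.1(b) gives $G(c\mathbf 1_A)\ge\gamma$. Hence $T(\mathbf 1_{A_0}/p)\le-\gamma^2+\Delta<0$, and $A_0$ is admissible. If $A$ is small and admissible, (2) gives $1-\mu'(A)/p\le\Delta/\gamma\le1/2$, so $\mu(A)\ge\beta/4$. By (W), the infimum of the admissible sizes therefore lies in $(0,|A_0|]$. Thus $\hat A$ exists, is small, and has mass at least $\beta/4$.

*The scale.* Put $q=s\mu'(\hat A)$. From $T(s\mathbf 1_{\hat A})=0$ and (2), we get $|1-q|\le\Delta/\gamma\le1/2$.

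*The test sets.* Fix $B$ and let $\pi=\mu(B\mid\hat A)$. Then

$$\mu'u_{B,a,t}=q+qt(\pi-a).$$

For $a=\pi$ and all $t\in[0,2p-1]$, (2) and $|G|\le1$ give $|T(u_{B,a,t})|\le|1-q|+\Delta\le2\Delta/\gamma$. The minimizer $a=\hat\pi(B)$ satisfies the same bound. Take $t=\gamma/2$ and $u=u_{B,\hat\pi(B),t}$. Since $\sup u\le(1+t)/p$,

$$G(u)\ge1-(1+t)(1-\gamma)\ge\gamma/2.$$

Now (2) yields $|1-\mu'u|\le6\Delta/\gamma^2$, so $qt|\pi-\hat\pi(B)|\le7\Delta/\gamma^2$. As $qt\ge\gamma/4$, the claim follows. □

**Proof of Theorem 2.5.** Suppose that $\nu_1,\dots,\nu_{b+1}$ are chosen, and write $R_j=R(\nu_j)>0$. For $j<k$ we have $\nu_k\in\mathcal P_{j+1}$, so $R_j\le2R_k$ and

$$\|\nu_j-\nu_k\|>24J^2R_k\ge12J^2\max\{R_j,R_k\}.$$

For each of these $J$ pairs, choose $B_{jk}\in\mathcal B$ attaining the distance. Let $f=\sum c_{jk}\mathbf 1_{B_{jk}}$ with independent coefficients uniform on $[0,1/J]$. Given the other coefficients, $\nu_jf-\nu_kf$ is affine in $c_{jk}$ with slope $\|\nu_j-\nu_k\|$. Its modulus is therefore less than $\|\nu_j-\nu_k\|/(4J^2)$ with probability at most $1/(2J)$.

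By the union bound, there is $f\in\mathcal F$ such that the numbers $t_j=\nu_jf$ satisfy $|t_j-t_k|\ge3R_j$ for all $k\ne j$. The polynomial $P_f$ is monic of degree $b$, and $|P_f(t_j)|\le R_j^b$. Comparing leading coefficients in Lagrange's interpolation formula gives the contradiction

$$1=\sum_{j=1}^{b+1}\frac{P_f(t_j)}{\prod_{k\ne j}(t_j-t_k)}\le\frac{b+1}{3^b}<1 .$$

So the procedure stops after at most $b$ steps. In one of them $\mu$ is removed, whence $\min_j\|\nu_j-\mu\|\le24J^2R(\mu)$.

Before replacement, each product $\prod_h(\mu f-f(x_{i,h}))$ has conditional mean zero given $Y$, because its regular factor does. Replacement changes $P_f(\mu f)$ by at most $2\tau$. Lemma A.1, applied conditionally on $Y$, shows that $R(\mu)^b\le1/n+CJ\rho(n)+2\tau$ with probability at least $1-\alpha$. Since $J\le b^2$ and $J^{1/b}$ is bounded, the theorem follows. □

**Proof of Theorem 3.2.** Condition (W) holds with the central ellipsoid of mass $(1+\gamma)p$, because $\mu$ has a bounded density. Work on the event of Theorem 2.3 and let $\lambda\le(1-\gamma)p$. If $\Delta>\gamma^2/2$, the claim follows from $\ell\le1$. Otherwise, that theorem and the definition of $\hat\mu$ give

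$$\sup_{B\in\mathcal B}|\hat\mu(B\mid\hat A)-\mu(B\mid\hat A)|\le56\Delta/\gamma^3+1/r.$$

The set where the first conditional density exceeds the second has the form $\hat A\cap B$ with $B\in\mathcal B$. The left side is therefore the total variation distance of the conditional laws. Apply Lemma A.2 with $a=\beta/4$, and use $1/r\le C\rho(r_0)/\beta$ and $D\le Cd^*$. □

**Proof of Corollary 3.3.** Choose $\gamma\in(0,2p-1]$ with $(1+\gamma)p<1$, $(1+\gamma)v_{(1+\gamma)p}\le v$ and, in (a), $\Lambda\le(1-2\gamma)p$. Put $\delta=\sqrt{\ln(1/\alpha)/n}$.

Number the variants with the regular one, if any, first. Apply Lemma A.1 to one-point tuples and indicators of windows, separately for each position among the regular objects and among the outliers. With probability at least $1-\alpha/2$, in every window, the number of irregular variants of regular objects and the number of variants of outliers exceed their expectations by at most $Kn\delta$.

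In (a), declare all irregular variants of regular objects blind. Then

$$\lambda\le\Lambda+K\delta,\qquad\varepsilon\le\Lambda_o(n-r_0)/r+K\delta.$$

In (b), declare none blind. Then

$$\lambda=0,\qquad\varepsilon\le\big(\Lambda r_0+\Lambda_o(n-r_0)\big)/r+K\delta.$$

If $\delta$ is below a suitable constant, then $r\ge1/\gamma$ and $\lambda\le(1-\gamma)p$, and Theorem 3.2 with $\alpha/2$ proves the bounds. Otherwise they are trivial. Strong consistency follows from $\alpha=n^{-2}$ and the Borel–Cantelli lemma. □

**Proof of Theorem 3.5.** In (a) and (b), let $m_1=0$. Write $Z_{i,1}$ for the regular variants, $Z_{i,h}$, $h\ge2$, for the irregular ones, and $\mu_n^\star=N_{m^\star,V^\star}$. Constants $K$ depend only on $d$.

(a) Almost surely, for large $n$, the matrix $V^\star$ is positive definite, and $\det V^\star\le2$ by comparison with the regular selection. The selected variants have mean squared Mahalanobis distance $d$ with respect to $(m^\star,V^\star)$. So the ellipsoid $A_n$ on which the squared distance is at most $4d$ contains at least $3n/4$ of them. Its volume is at most $w=\sqrt2\,\omega_d(4d)^{d/2}$.

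We may assume $b\eta w\le1/8$, since $\ell\le1$. By Lemma A.1 and the Borel–Cantelli lemma, $A_n$ eventually contains at most $n/4$ irregular variants. It then contains at least $n/2$ regular ones, so eventually $\mu(A_n)\ge1/3$.

A slab of half-width $c$ has $\mu$-mass at most $c$. Thus the semiaxes of $A_n$ are at least $1/3$ and, by the volume bound, at most $K$. Moreover, $A_n$ meets the central ball of mass $3/4$. Hence $m^\star$, $V^\star$ and $(V^\star)^{-1}$ have norms at most $K$.

A selected variant minimizes the Mahalanobis distance within its object, since otherwise an exchange would raise the likelihood. Its norm is therefore at most $K(1+\|Z_{i,1}\|)$. Consequently, the first and second sample moments of the selected and of the regular variants differ by at most $\frac Kn\sum_i\xi_i$, where

$$\xi_i=(1+\|Z_{i,1}\|)^2\sum_{h\ge2}\mathbf 1\big[\|Z_{i,h}\|\le K(1+\|Z_{i,1}\|)\big].$$

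The $\xi_i$ are independent with bounded variances, and the density bound gives $\mathbb E\xi_i\le Kb\eta$. The strong law proves (a).

(b) Select the variant of smaller norm in each object. The trace of the resulting sample covariance matrix has upper limit at most

$$\mathbb E\min_h\|Z_{1,h}\|^2\le d-c\eta,\qquad c=\int_{\|y\|\le1}\mathbb E\big(\|Z_{1,1}\|^2-\|y\|^2\big)_+\,dy>0.$$

By optimality and the inequality of the arithmetic and geometric means, $\limsup_n(\det V^\star)^{1/d}\le1-c\eta/d$. The smallest eigenvalue of $V^\star$ obeys the same bound, which proves (b).

(c) Let $\varphi$ be the standard normal density on $\mathbb R$ and $\varphi_\pm(x)=\varphi(x\mp a)$. On $(0,\infty)$ define

$$k(y)=\varphi((y-a)_+),\quad w=\frac{\varphi_+-\varphi_-}{k},\quad w_0(y)=1-e^{-2ay},\quad W(t)=\int_0^tw(y)\,dy.$$

The function $k$ is nonincreasing, $e^{-a^2/2}k\le\varphi_+\le k$, and $e^{-a^2/2}w_0\le w\le w_0$. For $x<0<y$ and $M=\max\{-x,y\}$, put

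$$F(x,y)=w(-x)\,w(y)\int_M^\infty\frac{-k'(t)}{W(t)}\,dt,$$

and put $F=0$ elsewhere. By Fubini's theorem, $\int F(x,y)\,dx=w(y)k(y)$ for $y>0$. Together with symmetry, this shows that the marginals of $F$ are $(\varphi_--\varphi_+)_+$ and $(\varphi_+-\varphi_-)_+$.

Since $w_0$ is increasing and concave, $W(M)\ge e^{-a^2/2}Mw_0(M)/2$. Using $w_0(M)\le2aM$ and $a\le1/2$, we obtain

$$F(x,y)\le\frac{w_0(M)^2k(M)}{W(M)}\le4ae^{a^2/2}k(M)\le6a\min\{\varphi_-(x),\varphi_+(y)\}.$$

Let $f_\pm$ be the densities of $N_{\pm ae_1,\mathbf I_d}$. Extend $F$ to $\mathbb R^d\times\mathbb R^d$ by multiplying it with standard normal densities in the remaining coordinates of both arguments. Its marginals become $(f_--f_+)_+$ and $(f_+-f_-)_+$, and

$$F(x,y)\le\tfrac\eta2\min\{f_-(x),f_+(y)\}.$$

Let $g\le\eta/2$ be a probability density. Give the regular variant $z$ and the irregular variant $y$ one of the joint densities

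$$\min\{f_-,f_+\}(z)\,g(y)+F(z,y),\qquad\min\{f_-,f_+\}(z)\,g(y)+F(y,z).$$

The $z$-marginals are $f_-$ and $f_+$, respectively, and both conditional densities of $y$ are at most $\eta$. The two joint densities have the same symmetrization, so the observed objects have the same law. □

**Proof of Theorem 3.7.** Part (a) follows from Theorem 2.5 and Lemma A.2 with $A=\mathbb R^d$.

For (b), let $\mu_0=N_{0,\mathbf I_d}$. In the full model, let $\mu_\theta=N_{0,\mathbf I_d+\theta}$ with $\theta$ symmetric and $\|\theta\|=\|\theta\|_F$. In the spherical model, let $\mu_\theta=N_{\theta,\mathbf I_d}$. In both cases $\theta$ lies in a space of dimension $d'\ge d^*/2$. Let $\|\theta\|\le\delta\le1/(16b)$ and write $d\mu_\theta/d\mu_0=1+g=e^L$. Norms $\|\cdot\|_k$ refer to $\mu_0$ and its powers.

*Step 1: $\|g\|_{2b}\le24b\delta$.* In the full model, $H=(\mathbf I_d+\theta)^{-1}-\mathbf I_d$ satisfies $\|H\|_F\le2\delta$, and $2L=\ln\det(\mathbf I_d+H)-x^THx$. Using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, we find $\|L\|_2\le2\delta$ and

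$$\mu_0e^{4bL}=\frac{\det(\mathbf I_d+H)^{2b}}{\det(\mathbf I_d+4bH)^{1/2}}\le e^{8b^2\|H\|_F^2}\le2.$$

In the spherical model, $L=\theta^Tx-\|\theta\|^2/2$, and again $\|L\|_2\le2\delta$ and $\mu_0e^{4bL}\le2$.

Gaussian hypercontractivity [11, Theorem 5.10] states that $\|L\|_k\le(k-1)\|L\|_2$ for $k\ge2$ and polynomials of degree at most two. Since $|g|\le|L|(1+e^L)$, we get $\|g\|_{2b}\le\|L\|_{4b}(1+\|e^L\|_{4b})\le24b\delta$.

*Step 2: irregular variants that hide $\theta$.* Let $g^\circ$ be $g$ clipped to $[-1/4,1/4]$, and put $\tilde g=g^\circ-\mu_0g^\circ$. Then $\mu_0\tilde g=0$, $|\tilde g|\le1/2$, $\|\tilde g\|_2\le\|g\|_2$ and, because $\mu_0g=0$,

$$\|g-\tilde g\|_2\le\|g-g^\circ\|_2\le4^{b-1}\|g\|_{2b}^b.$$

The function

$$q(y_2,\dots,y_b)=\sum_{k=1}^b\prod_{h=2}^k\big(-\tilde g(y_h)\big)$$

has values in $[0,2]$ and integral 1 with respect to $\mu_0^{\otimes(b-1)}$. Use it as the density of the irregular variants, independent of a regular variant $y_1\sim\mu_\theta$.

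The law $P_\theta$ of an observed object has the symmetrization of $(1+g(y_1))q$ as its density. Let $S_k$ be the symmetrization of $\prod_{h=1}^k(-\tilde g(y_h))$, with $S_0=1$. The symmetrization of $(1+\tilde g(y_1))q$ is

$$\sum_{k=1}^b(S_{k-1}-S_k)=1-S_b.$$

Symmetrization is a contraction in $L^2$, so

$$\Big\|\frac{dP_\theta}{d\mu_0^{\otimes b}}-1\Big\|_2\le\|\tilde g\|_2^b+2\|g-\tilde g\|_2\le(4\|g\|_{2b})^b\le(96b\delta)^b=:\chi. \tag{3}$$

*Step 3: many hypotheses.* By a volume comparison, the ball $\|\theta\|\le\delta$ contains $M\ge(16b)^{d'}$ points at mutual distances at least $\delta/(16b)$. Draw $\theta$ uniformly from them. Call a list a *hit* if one of its members has loss less than $\delta/(64b)$ with respect to $\mu_\theta$. The corresponding parameter of such a member is at distance less than $\delta/(32b)$ from $\theta$, so each member serves at most one of the $M$ points. If the data had the law $\mu_0^{\otimes bn}$ independently of $\theta$, a hit would therefore have probability at most $b/M\le16^{-d'}$.

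Suppose first that $n\chi^2\le d'/2$, and replace no object. By (3), the Kullback–Leibler divergence of $P_\theta^{\otimes n}$ from $\mu_0^{\otimes bn}$ is at most $n\chi^2$. As in Fano's inequality, data processing bounds the probability of a hit by

$$\frac{n\chi^2+\ln2}{d'\ln16}<\frac12.$$

Suppose next that $\chi\le\tau/4$. By (3), the objects can be coupled with independent objects of law $\mu_0^{\otimes b}$ so that each pair differs with probability at most $\tau/8$. Replace the differing objects if there are at most $\tau n$ of them. By Markov's inequality, this is possible with probability at least $7/8$. A hit then has probability at most $1/8+1/16<1/2$.

One of the two cases applies to

$$\delta=\frac1{96b}\min\Big\{1,\ \max\big\{\sqrt{d'/(2n)},\ \tau/4\big\}^{1/b}\Big\}\ \ge\ \frac{\delta^*}{Cb}.$$

Hence, for some $\theta$, the probability of a hit is less than $1/2$. □

## References

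[1] M.-F. Balcan, A. Blum, S. Vempala, A discriminative framework for clustering via similarity functions, in: Proc. 40th ACM Symposium on Theory of Computing, 2008, pp. 671–680.

[2] R.W. Butler, P.L. Davies, M. Jhun, Asymptotics for the minimum covariance determinant estimator, Ann. Statist. 21 (1993) 1385–1400.

[3] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233–248.

[4] J. Chen, P. Li, J. Qin, T. Yu, Test for homogeneity with unordered paired observations, arXiv:1905.01402.

[5] I. Diakonikolas, G. Iakovidis, D.M. Kane, T. Pittas, Efficient multivariate robust mean estimation under mean-shift contamination, arXiv:2502.14772.

[6] I. Diakonikolas, D.M. Kane, A. Stewart, List-decodable robust mean estimation and learning mixtures of spherical Gaussians, arXiv:1711.07211.

[7] L. Dumitrescu, D. Harcourt, Nonparametric estimation of marginal distributions for unordered pairs, arXiv:2104.11371.

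[8] M.T. Gallegos, G. Ritter, Parameter estimation under ambiguity and contamination with the spurious model, J. Multivariate Anal. 97 (2006) 1221–1250.

[9] D.V. Hinkley, Two-sample tests with unordered pairs, J. Roy. Statist. Soc. Ser. B 35 (1973) 337–346.

[10] M. Ivkov, P.K. Kothari, List-decodable covariance estimation, arXiv:2206.10942.

[11] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, Cambridge, 1997.

[12] V. Kontonis, C. Tzamos, M. Zampetakis, Efficient truncated statistics with unknown truncation, arXiv:1908.01034.

[13] L. Lamy, The econometrics of auctions with asymmetric anonymous bidders, J. Econometrics 167 (2012) 113–132.

[14] G. Ritter, M.T. Gallegos, Bayesian object identification: variants, J. Multivariate Anal. 81 (2002) 301–334.

[15] P.J. Rousseeuw, Multivariate estimation with high breakdown point, in: W. Grossmann et al. (Eds.), Mathematical Statistics and Applications, Reidel, Dordrecht, 1985, pp. 283–297.

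[16] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[17] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768–774.
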